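# Membership Information Leakage Cannot Be Confined to Few Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that leaks little membership information on average can still betray particular individuals. We ask how many such individuals there must be. For every $d\ge2$, we give a class of VC dimension at most $d$ with the following property. Over a sufficiently large finite domain, every learner that beats random guessing by a fixed margin has a training dataset in which $\lfloor(2^d-1)/(d+1)\rfloor$ individuals each suffer Kullback–Leibler membership leakage above a prescribed, arbitrarily high level. The learner may be randomized and improper. It receives the pooled records, and each individual owns a number of records bounded in terms of $d$. The bound is optimal for this class up to a factor of two. For decision stumps with $p$ features, whose VC dimension is $\mathcal O(\log p)$, we obtain $\Omega(p^{1/4})$ exposed individuals. Consequently, differential privacy remains unattainable even if exponentially many individuals may be exempted from it. We also prove that no fixed amount of side information reduces stable sample compression below exponential size.

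## 1 Introduction

A trained model can reveal whose data was used to train it [1]. Farokhi and Kaafar [2] quantified this with mutual information and Kullback–Leibler (KL) divergence, and gave conditions under which the average leakage vanishes as the training dataset grows. They noted that an average hides outliers, and left the worst case for future work.

Outliers cannot be eliminated, because even thresholds cannot be learned with differential privacy over unbounded domains [3]. For familiar models, however, they are few. A hard-margin support vector machine in $d$ dimensions has at most $d+1$ contributors whose individual departure changes the model. One might hope that leakage can always be confined to a number of individuals that is linear, or at least polynomial, in the VC dimension.

We prove that **the number of exposed individuals can be exponential in the VC dimension, whichever learner is used** (Theorem 1). The learner only needs to beat random guessing, and the conclusion holds for any finite leakage level and any minimum dataset size. Our lower bound of order $2^d/d$ is **tight up to a factor of two** for the class that we use (Theorem 2). The phenomenon also occurs for decision stumps, where **exposure grows polynomially with the number of features**, although sample complexity grows only logarithmically.

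We then examine two possible remedies. **Noise does not help**, since no accurate learner gives differential privacy to all but a few individuals (Corollary 1). **Side information does not help either**, since the bound survives when the learner may choose freely among any fixed number of training algorithms (Theorem 3).

The proof shows that a learner with few exposed individuals predicts by comparing its input with a few training values, which we call anchors. A counting argument shows that each independently placed anchor needs another exposed individual to hold it in position. We then construct datasets that cannot be classified without many such anchors.

## 2 Related Work

Steinke and Zakynthinou [4] introduced conditional mutual information as a measure of the total membership information in a model. They asked whether it can be made $\mathcal O(d)$ for VC classes. This is impossible for proper learners in the realizable case [5], but possible if only the losses of the model are observed [6]. Voitovych et al. [7] bounded the number of traceable examples in VC learning by $\mathcal O(d\log^2n)$ for $n$ samples. These works concern averages over random datasets, whereas we count the individuals affected on a worst-case dataset.

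The closest results concern stable sample compression [8], where a small set of records is kept and any of the others can be deleted without changing the model. Ordinary compression of size $\mathcal O(d^2\log^2d)$ always exists [9]. For stable compression, quadratic lower bounds were proved in [10, 11], and Wu [12] proved an exponential one. We know Wu's theorem only through the account in [13], and claim no priority for that statement.

A small stable scheme exposes few individuals, but it is a much more special object. It is deterministic, fits the data exactly, and has one small set of records that certifies all deletions at once. We assume none of these properties. We only bound the effect of removing one individual at a time, and that effect may be nonzero for everyone.

Several of our tools have precedents. Reducing a randomized learner to an order-invariant one is the Ramsey-theoretic idea of Alon et al. [3], which Livni and Moran [14] applied to KL divergence. We implement it with ultrafilters. For deterministic learners, exposure is a form of monotone block sensitivity, and Lemma 1(b) is a variant of the comparison between its fractional and integral versions in [15].

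## 3 Membership Information Leakage

A *record* is a pair $(x,y)$ with $y\in\{0,1\}$. Each individual owns a finite multiset of records, and the training dataset $\mathcal D$ is the multiset obtained by pooling the records of all members. A dataset is *realizable* if some hypothesis in the class fits it. A *learner* $A$ maps each realizable dataset to a distribution $A(\mathcal D)$ over models $\theta$, which are arbitrary binary functions of the input.

**Definition 1 (Individual Leakage).** The leakage of an individual who owns $B\subseteq\mathcal D$ is
$$\rho_{\mathrm{KL}}(\mathcal D,B):=D_{\mathrm{KL}}\big(A(\mathcal D)\,\|\,A(\mathcal D\setminus B)\big)+D_{\mathrm{KL}}\big(A(\mathcal D\setminus B)\,\|\,A(\mathcal D)\big).$$

This is the measure of [2] with the other memberships fixed rather than averaged. For a deterministic learner it is zero or infinite. In the latter case, an adversary who knows the other memberships infers this one without error.

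**Definition 2 (Exposure).** A learner *exposes $k$ individuals at level $L$* on $\mathcal D$ if $\mathcal D$ contains disjoint sub-multisets $B_1,\dots,B_k$, each with at most $k^2$ records, such that $\rho_{\mathrm{KL}}(\mathcal D,B_i)>L$ for all $i$. It is *$(k,L,n_0)$-discreet* if this happens on no realizable dataset with at least $n_0$ records.

**Definition 3 (Accuracy).** Let $0<\gamma\le1/2$. A learner is *$(\gamma,n_0)$-accurate* if its expected test error is at most $1/2-\gamma$ whenever it is trained on $n\ge n_0$ independent draws from a distribution with realizable support.

We study two tasks. Both are defined over any linearly ordered set $\Lambda$ of *values*, and our theorems concern $\Lambda=[R]:=\{1,\dots,R\}$. Below, $I$ ranges over the initial segments of $\Lambda$.

- **Threshold parities of order $k$.** Inputs are nonempty sets $x\subseteq\Lambda$ with $|x|\le2k$. The hypotheses are $h_I(x)=|x\cap I|\bmod2$.
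- **Decision stumps with $p$ features.** Inputs are sets $x=\{x_1<\dots<x_p\}\subseteq\Lambda$. The hypotheses are $h_{i,I}(x)=\mathbb 1[x_i\in I]$. These are ordinary stumps restricted to increasing feature vectors, so lower bounds for them apply to ordinary stumps.

We write $t$ for the largest input size, which is $2k$ or $p$, and $V(\mathcal D)$ for the set of values occurring in $\mathcal D$. Increasing maps are always strictly increasing. They act on inputs, records and datasets, and they preserve realizability. The *gaps* of a finite set of values are the open intervals into which it cuts the order.

On $m$ inputs, threshold parities produce at most $2km+1$ labelings. Their VC dimension is therefore at most $d$ when
$$k=\left\lfloor\frac{2^d-1}{d+1}\right\rfloor.\tag{1}$$
Stumps produce at most $p(m+1)$ labelings, so their VC dimension is at most $(1+o(1))\log_2p$.

The next lemma collects the combinatorial consequences of limited exposure.

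**Lemma 1.** Let $\approx$ be an equivalence relation on the subsets of a finite set. Call $B\subseteq S$ *critical* for $S$ if $S\setminus B\not\approx S$. Suppose that no $S$ has $k$ disjoint critical subsets of size at most $k^2$ each. Then the following hold for every $S$.

(a) $S$ does not have $k$ disjoint critical subsets, of any sizes.

(b) If $B_1,\dots,B_s$ are critical for $S$ and each element lies in at most $r$ of them, where $r\ge1$, then $s\le3r^2k^2$.

(c) For every partition of $S$, some union of at most $k-1$ parts is equivalent to $S$.

*Proof.* Given critical sets $B_1,\dots,B_s$, put $B_0=\emptyset$. Take a minimal $W\subseteq S$ such that $W\setminus B_j\approx S\setminus B_j$ for $j=0,\dots,s$. By minimality, each element of $W$ forms a critical singleton for some $W\setminus B_j$. Hence
$$|W|\le(s+1)(k-1).$$
Moreover, $B_1\cap W,\dots,B_s\cap W$ are critical for $W$. For $s=k$ we get $|W|<k^2$, which proves (a).

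For (b), join $i,j\in[s]$ when $B_i\cap B_j\cap W\ne\emptyset$. This graph has at most $\binom r2|W|\le r^2sk$ edges. By Turán's theorem, it has an independent set of size at least $s/(1+2r^2k)$. By (a), that size is less than $k$.

For (c), use (a) to delete a noncritical part as long as at least $k$ parts remain. ∎

## 4 What Does a Discreet Learner Remember?

Throughout this section, fix a task and, for every $R$, a $(k,L,n_0)$-discreet learner $A^R$ over $[R]$. Let $\Lambda$ be a countable dense linear order without endpoints. We first pass to a learner that sees only the order of the values.

**Lemma 2.** There is a learner $\bar A$ over $\Lambda$ with the following properties. Write $\mathcal D\sim\mathcal D'$ if $\bar A(\mathcal D)$ and $\bar A(\mathcal D')$ are mutually absolutely continuous.

(i) Let $x^1,\dots,x^m$ be inputs, and let $g$ be an increasing map from $V(\mathcal D)\cup x^1\cup\dots\cup x^m$ to $\Lambda$. The law of $(\theta(x^i))_i$ under $\bar A(\mathcal D)$ equals the law of $(\theta(gx^i))_i$ under $\bar A(g\mathcal D)$.

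(ii) If $|\mathcal D|\ge n_0$, then among any $k$ disjoint sub-multisets of size at most $k^2$ there is a $B$ with $\mathcal D\setminus B\sim\mathcal D$.

(iii) If all $A^R$ are $(\gamma,n_0)$-accurate, then so is $\bar A$ on finitely supported distributions. If all $A^R$ are deterministic, then so is $\bar A$.

*Proof.* Fix a nonprincipal ultrafilter on $\mathbb N$. Let $V=\{v_1<\dots<v_s\}\subset\Lambda$. For a bounded function $f$ of $R$ and of an increasing map $\varphi:V\to[R]$, put
$$\operatorname{Lim}f:=\lim_{\varphi(v_1)}\cdots\lim_{\varphi(v_s)}\ \lim_R f(\varphi,R),$$
where every limit is along the ultrafilter. This is a limit along a single product ultrafilter. It is unchanged if $V$ is enlarged by values that $f$ ignores.

Define the law of $(\theta(x^i))_i$ under $\bar A(\mathcal D)$ as the $\operatorname{Lim}$ of the law of $(\theta(\varphi x^i))_i$ under $A^R(\varphi\mathcal D)$. These finite-dimensional laws are consistent, so they define a probability measure. Only the order of the values enters the definition, which gives (i).

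In (ii), for each $(\varphi,R)$, one of the $k$ sub-multisets has leakage at most $L$. The same $B$ works on a set of pairs $(\varphi,R)$ belonging to the product ultrafilter. By data processing and lower semicontinuity, corresponding finite-dimensional marginals of $\bar A(\mathcal D)$ and $\bar A(\mathcal D\setminus B)$ have KL divergence at most $L$ in both directions. The divergence of the full measures is the supremum over these marginals. It is therefore finite in both directions, which implies $\mathcal D\setminus B\sim\mathcal D$.

For (iii), the expected error under a finitely supported distribution is a finite linear combination of marginal probabilities. Also, a limit of point masses on a finite set is a point mass. ∎

Define the *anchors* of a dataset by
$$Y(\mathcal D):=\bigcap_{\mathcal D'\sim\mathcal D}V(\mathcal D').$$
Equivalent datasets have the same anchors. By (i), automorphisms of $\Lambda$ preserve $\sim$. Every increasing map between finite subsets of $\Lambda$ extends to an automorphism, so
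$$Y(g\mathcal D)=gY(\mathcal D)\quad\text{for every increasing }g:V(\mathcal D)\to\Lambda.\tag2$$

**Lemma 3.** Suppose that inputs $x,x'$ avoid $V(\mathcal D)$ and have equally many values in each gap of $Y(\mathcal D)$. Then $\mathbb E\{\theta(x)\}=\mathbb E\{\theta(x')\}$ under $\bar A(\mathcal D)$.

*Proof.* By (i), $\mathbb E\{\theta(x)\}$ depends only on the number of values of $x$ in each gap of $V(\mathcal D)$. It thus suffices to move one value across a single $v\in V(\mathcal D)\setminus Y(\mathcal D)$, while the set $x_0$ of the remaining values stays fixed.

Choose $\mathcal D'\sim\mathcal D$ with $v\notin V(\mathcal D')$. Take an open interval around $v$ that contains no other element of $V(\mathcal D)\cup V(\mathcal D')\cup x_0$. Inside it, choose $a_1<\dots<a_s<v<b_1<\dots<b_s$, and set
$$\Delta_s:=\frac1s\sum_{i=1}^s\big[\theta(x_0\cup\{a_i\})-\theta(x_0\cup\{b_i\})\big].$$
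Under $\bar A(\mathcal D')$, property (i) shows that these $2s$ bits have a common mean $\mu$, and that products of two distinct bits have a common mean $c$. Therefore
$$\mathbb E\{\Delta_s^2\}=2(\mu-c)/s\le2/s.$$
So $\Delta_s\to0$ in probability under $\bar A(\mathcal D')$, and by absolute continuity also under $\bar A(\mathcal D)$. Since $|\Delta_s|\le1$, its mean under $\bar A(\mathcal D)$ tends to zero. By (i), this mean equals, for every $s$, the change in the expected prediction caused by the move. ∎

Lemma 3 concerns fresh inputs. To obtain a supply of them, we replace each record by many nearby copies.

Let $\mathcal Z$ be the set of records over $\mathbb Z$, ordered by label, then by input size, and then lexicographically by sorted values. Increasing maps preserve this order. From now on,
$$\Lambda=\mathbb Z\times\mathcal Z\times\mathbb Q$$
with the lexicographic order. The *copies* of $e=(x,y)\in\mathcal Z$ are the records $e^u:=(x\times\{e\}\times\{u\},y)$ for $u\in\mathbb Q$. Distinct copies share no values.

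A *base set* is a finite realizable set $S\subset\mathcal Z$ whose values are positive. To keep datasets large, we use a padding record $e_0$ with input $\{-t,\dots,-1\}$, labeled $0$ for parities and $1$ for stumps. A *thickening* of $S$ is a finite set consisting of at least $n_0+k$ copies of each record in $S\cup\{e_0\}$. All copies of these records are jointly realizable.

**Definition 4 (Anchor Map).** An *anchor map* assigns to each base set $S$ a set $F(S)\subseteq V(S)$ such that:

- **(A1)** $F(gS)=gF(S)$ for every increasing map $g$ from $V(S)$ to the positive integers.
- **(A2)** Among any $k$ disjoint subsets of $S$, there is a $B$ with $F(S\setminus B)=F(S)$.

It *confuses* two oppositely labeled records of $S$ if their inputs avoid $F(S)$ and have equally many values in each gap of $F(S)$.

**Lemma 4.** There is an anchor map $F$ with the following property. Suppose that $F$ confuses $e,f\in S$, that $\mathcal D$ is a thickening of $S$, and that $e^u,f^{u'}\notin\mathcal D$. Then $\bar A(\mathcal D)$ has the same expected prediction on the inputs of $e^u$ and $f^{u'}$.

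*Proof.* Take a thickening $\mathcal D$ of $S$, and let $F(S)$ be the set of positive first coordinates of elements of $Y(\mathcal D)$.

This does not depend on the thickening. Indeed, if a record has more than $n_0+k$ copies, then (ii) lets us delete one of them without changing the equivalence class. We may thus assume that each record has exactly $n_0+k$ copies. Any two such thickenings are related by an increasing map that fixes the first two coordinates, so (2) applies.

For (A1), extend $g$ by the identity on negative values, and apply (2) to $(v,e,u)\mapsto(gv,ge,u)$.

For (A2), fix the padding copies in $\mathcal D$. Call two sets of the remaining copies equivalent if they are related by $\sim$ once the padding is added. By (ii), Lemma 1 applies to this relation. Use part (a) on the copies of the $k$ given subsets.

Finally, the inputs of $e^u$ and $f^{u'}$ avoid $V(\mathcal D)$. Their first coordinates avoid $F(S)$, so these coordinates determine their positions relative to $Y(\mathcal D)$. Lemma 3 gives the conclusion. ∎

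By (A2), Lemma 1 applies to the relation $F(S)=F(S')$ on the subsets of any base set. Part (c), applied to singletons, shows that $F(S)$ consists of values of at most $k-1$ records. The next lemma is the central step. It shows that many values of one record cannot all be held in position by few individuals.

Fix $w$, and let $c_1<\dots<c_k$ be integers with $c_1\ge w$ and consecutive differences at least $2w$. Each $a\in\{0,\dots,w-1\}^k$ defines disjoint *windows*
$$W_i=\{c_i-a_i,\dots,c_i-a_i+w-1\}.$$
The *offset* of a value in a window is its distance from the left end of that window. The *shape* of a record consists of its label, its values outside the windows, and its number of values in each window. Let $o_1,o_2,\dots$ denote the offsets of its values in the windows, listed in the order of those values.

Call $S$ *flat at* $c_1,\dots,c_k$ if the following holds for every $a$ and every shape occurring in $S$. There are signs $\sigma_j\in\{-1,1\}$ and an integer $\beta$ such that a record of this shape belongs to $S$ exactly when
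$$\sum_j\sigma_jo_j\le\beta.\tag3$$

**Lemma 5.** There is a $w\ge\max\{k,2\}$, depending only on $k$ and $t$, such that the following holds for every anchor map $F$. If a base set $S$ is flat at $c_1,\dots,c_k$, then $\{c_1,\dots,c_k\}\not\subseteq F(S)$.

*Proof.* Suppose that all $c_i$ lie in $F(S)$. For each $a$, partition $S$ by shape. By Lemma 1(c), some union $S_a$ of at most $k-1$ parts has $F(S_a)=F(S)$. The *code* of $a$ records:

1. the relative order of the $k$ windows and the at most $t(k-1)$ outside values occurring in $S_a$;
2. for each surviving shape, its label, the ranks of its outside values in this order, its window counts, and its signs;
3. for each surviving shape, its bound $\beta$, which can be taken in $[-tw,tw]$.

The first two items have at most $C$ possibilities, where $C$ depends only on $k$ and $t$. There are thus at most $C(2tw+1)^{k-1}$ codes. Choose $w$ so that this is less than $w^k$. Then two vectors $a\ne a'$ have the same code.

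Let $g$ translate each window of $a$ onto the corresponding window of $a'$, and match the outside values by rank. Equality of the codes and (3) show that $g$ is increasing and that $gS_a=S_{a'}$. By (A1), $gF(S)=F(S)$. An increasing bijection of a finite set is the identity, so $g(c_i)=c_i$ for all $i$. But $g(c_i)=c_i+a_i-a_i'$, which contradicts $a\ne a'$. ∎

We also need to prevent the anchors from locating a consistent hypothesis.

**Lemma 6.** Let $S^1,\dots,S^s$ be base sets such that each record in their union is missing from at most $r$ of them. For every anchor map $F$, the set $F(S^j)$ is the same for all but at most $6r^2k^2$ indices $j$.

*Proof.* For fixed $i$, apply Lemma 1(b) to the sets $S^i\setminus S^j$. At most $3r^2k^2$ indices $j$ have $F(S^i\cap S^j)\ne F(S^i)$. Hence at most $6r^2k^2s$ ordered pairs $(i,j)$ have $F(S^i)\ne F(S^j)$. Now average over $i$. ∎

## 5 How Many Individuals Must Be Exposed?

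We now construct datasets on which anchor maps are confused. In both constructions, $w$ is the number from Lemma 5.

**Proposition 1.** Let $F_1,\dots,F_Q$ be anchor maps for threshold parities of order $k$. There is a single base set in which each $F_q$ confuses a pair of records.

*Proof.* Put $b=4k^2w$. Choose an integer $s>Q\big(6(k+1)^2k^2+2k^2\big)$, and put $M=2b(s+1)$. For a record $e=(x,y)$ with values in $[M]$, let
$$E(e):=\{\omega\in\{0,\dots,M\}:h_{[\omega]}(x)\ne y\},$$
where $[0]=\emptyset$. If $x=\{v_1<\dots<v_m\}$, $v_0=0$ and $v_{m+1}=M+1$, then
$$|E(e)|=\sum_{0\le j\le m,\ j\not\equiv y\ (\mathrm{mod}\ 2)}(v_{j+1}-v_j).\tag4$$
For $j\in[s]$, put $\omega_j=2bj$ and
$$S^j:=\{e:|E(e)|\le b,\ \omega_j\notin E(e)\}.$$
The hypothesis $h_{[\omega_j]}$ fits $S^j$.

*Hiding the target.* If $|E(e)|\le b$, then $E(e)$ is a union of at most $k+1$ intervals, each containing at most one $\omega_j$. Lemma 6 therefore applies with $r=k+1$. For each $q$, the common anchor set has at most $2k(k-1)$ elements, and each is within distance $2w$ of at most one $\omega_j$. By the choice of $s$, there is a $j$ such that $\omega_j$ is farther than $2w$ from $F_q(S^j)$ for every $q$. Fix this $j$ and any $q$. Write $\omega=\omega_j$, $S=S^j$ and $Y=F_q(S)$.

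*Counting long gaps.* Consider the intervals $(l,r)$ between consecutive elements of $Y\cup\{0,M+1\}$. There are at most $2k^2$ of them. Call such an interval *long* if $r-l\ge2w$.

Suppose that $k+1$ of them are long. Let $c_1,\dots,c_k\in Y$ be the right ends of the first $k$. Any windows around these anchors lie in $[M]$, and each lies on one side of $\omega$. The condition $\omega\notin E(e)$ then depends only on the shape of $e$. By (4), the condition $|E(e)|\le b$ has the form (3). So $S$ is flat at $c_1,\dots,c_k$, contrary to Lemma 5.

Hence at most $k$ intervals are long. One of them contains $\omega$, at distance greater than $2w$ from both ends.

*The confused pair.* Taking unions over the long intervals, define
$$x=\bigcup\{l+1,l+2\},\qquad x'=\bigcup\{l+1,r-1\}.$$
Both inputs have at most $2k$ values, avoid $Y$, and have equally many values in each gap of $Y$.

The set $E(x,0)$ consists of the at most $k$ numbers $l+1$. The set $E(x',1)$ consists of $l$ and $r-1$ for each long interval, together with $l,\dots,r-1$ for every other interval. Its size is at most $2k^2\cdot2w=b$. Neither set contains $\omega$. Thus $(x,0)$ and $(x',1)$ belong to $S$, and $F_q$ confuses them. ∎

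**Proposition 2.** For decision stumps with $p\ge7k^4$ features, every anchor map $F$ confuses a pair of records in some base set.

*Proof.* Put $b=pw$. Let $J_j$ be the set of integers strictly between $4bj$ and $4b(j+1)$. The *cost* of a value in $J_j$ is its distance to the nearer of these two endpoints. Consider the stumps
$$\tau_j(x)=\mathbb 1[x_j\le4bj+2b].$$
Let $U$ consist of the records with $x_j\in J_j$ for all $j$, with total cost at most $b$, and on which at most $k$ of the $\tau_j$ err. Let $S^j\subseteq U$ consist of those on which $\tau_j$ is correct.

By Lemma 6 with $r=k$, there is a set $Y$ such that $F(S^j)=Y$ for at least $p-6k^4\ge k$ indices $j$. Call a feature $j$ *pinned* if $Y\cap J_j$ contains a value of cost at least $w$. Such a value has cost at most $b$, so any window around it lies in one half of $J_j$.

If $k$ features were pinned, choose one such anchor from each. The shape of a record would determine which $\tau_j$ err on it, and the cost constraint would have the form (3). This contradicts Lemma 5. Hence at most $k-1$ features are pinned, and some unpinned feature $i$ has $F(S^i)=Y$.

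For unpinned $j$, set $x_j=4bj+w$ and $x'_j=4b(j+1)-w$. No anchor equals or lies between these two values. For pinned $j$, let $x_j=x'_j$ be the least element of $J_j\setminus Y$. Its cost is at most $k\le w$, because $Y$ consists of values of at most $k-1$ records.

Both inputs have total cost at most $b$. No $\tau_j$ errs on $(x,1)$, and only the stumps of pinned features err on $(x',0)$. Both records therefore belong to $S^i$, and $F$ confuses them. ∎

**Theorem 1.** Consider threshold parities of order $k$, or decision stumps with $p\ge7k^4$ features. For all $L<\infty$, $\gamma\in(0,1/2]$ and $n_0$, the following holds when $R$ is sufficiently large. Every $(\gamma,n_0)$-accurate learner over $[R]$ exposes $k$ individuals at level $L$ on some realizable dataset with at least $n_0$ records.

*Proof.* Restricting a learner and its models to a smaller domain preserves accuracy and cannot increase leakage. So if the theorem fails, there is an accurate $(k,L,n_0)$-discreet learner $A^R$ for every $R$. Take $\bar A$ and $F$ from Lemmas 2 and 4. By Proposition 1 or 2, $F$ confuses two records $e,f$ of a base set $S$.

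Define a distribution as follows. With probability $1-\gamma$, choose a record uniformly from $\{e,f\}$. Otherwise choose it uniformly from $S\cup\{e_0\}$. Output its copy with an independent index $u$, uniform in $[P]$.

Draw $n$ training records and one test record. Let $G$ be the event that all $n+1$ indices are distinct and that each record of $S\cup\{e_0\}$ is chosen at least $n_0+k$ times in training. Taking first $n\ge n_0$ and then $P$ large enough gives $\mathbb P\{G\}\ge1-\gamma/2$.

On $G$, the training dataset is a thickening of $S$. For the test index $u$, Lemma 4 shows that the error probabilities on $e^u$ and $f^u$ sum to one. The choice of the test record is independent of $u$ and of the training data. The expected error of $\bar A$ is therefore at least
$$\tfrac12(1-\gamma)(1-\gamma/2)>\tfrac12-\gamma.$$
This contradicts Lemma 2(iii). ∎

Together with (1), Theorem 1 shows that **VC dimension $d$ can force the exposure of $\lfloor(2^d-1)/(d+1)\rfloor$ individuals**. Since $n_0$ is arbitrary, insisting on a large training dataset does not reduce this number. The next theorem shows that the bound is nearly exact.

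**Theorem 2.** For threshold parities of order $k$ and every $R$, some deterministic learner fits every realizable dataset and has nonzero leakage for at most $2k$ individuals, however the records are divided among them.

*Proof.* For a record $e=(x,y)$, let $\nu_e(r)$ be the least $\omega\ge r$ with $h_{[\omega]}(x)=y$. For a nonempty dataset, put
$$r_0=0,\qquad r_{j+1}=\max_{e\in\mathcal D}\nu_e(r_j).$$
For the empty dataset, put $r_j=0$. If $h_{[\omega^*]}$ fits $\mathcal D$, then $r_j\le\omega^*$ by induction, so these numbers exist. Output the majority vote of $h_{[r_0]},\dots,h_{[r_{2k}]}$.

If $h_{[r_j]}$ errs on $e=(x,y)$, then $\nu_e(r_j)\in(r_j,r_{j+1}]$ is a value of $x$ at which the prediction changes from wrong to right. Different $j$ give different values. Changes alternate in direction, so at most $k$ values of $x$ are of this kind. The majority is therefore correct on $e$.

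Finally, keep one maximizing record for each of $r_1,\dots,r_{2k}$. Deleting any other records leaves these numbers, and hence the model, unchanged. ∎

**Remark 1 (Scope).** Theorem 1 concerns learners that ignore the order and ownership of records. Some such condition is necessary, since a learner that reads only the first $n_0$ records of a sequence affects at most $n_0$ individuals. Also, large KL leakage of a randomized learner can come from an unlikely event. The theorem rules out a uniform privacy guarantee, but it does not give every exposed individual a large membership advantage unless the learner is deterministic.

## 6 Noise and Side Information for Membership Privacy

Say that an individual who owns $B$ is *$(\epsilon,\delta)$-protected* in $\mathcal D$ if $A(\mathcal D)(E)\le e^\epsilon A(\mathcal D\setminus B)(E)+\delta$ for every set $E$ of models, and the same holds with the two datasets exchanged.

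**Corollary 1.** For either task in Theorem 1 and all $\epsilon,\gamma,n_0$, there is a $\delta>0$ such that the following holds for all sufficiently large $R$. Every $(\gamma,n_0)$-accurate learner has a realizable dataset with at least $n_0$ records in which $k$ individuals, each owning at most $k^2$ records, are not $(\epsilon,\delta)$-protected.

*Proof.* Otherwise, by restriction, for every $R$ there is a counterexample $A^R$ with $\delta=1/R$. The leakage bound was used only to prove Lemma 2(ii). In the limit, a protected individual satisfies both inequalities with $\delta=0$ for all finite-dimensional events, and hence for all events. This again gives mutual absolute continuity. The rest of the proof of Theorem 1 is unchanged. ∎

Thus **no noise mechanism protects all but a few individuals**, even if the exempted individuals are chosen after seeing the data.

A different remedy is to run several discreet algorithms and release whichever model fits. The choice itself could be charged separately, since it reveals only a bounded number of bits.

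**Theorem 3.** For all $k,Q,n_0$, the following holds when $R$ is sufficiently large. Given any $Q$ deterministic $(k,0,n_0)$-discreet learners for threshold parities of order $k$ over $[R]$, there is a realizable dataset that none of them fits.

*Proof.* Otherwise, by restriction, for every $R$ there are such learners $A_1^R,\dots,A_Q^R$ for which each realizable dataset is fitted by at least one. Form the limits $\bar A_q$ with the same ultrafilter. They are deterministic, so equivalent datasets give equal models. Since $Q$ is finite, each realizable dataset over $\Lambda$ is fitted by some $\bar A_q$.

Let $F_q$ be the anchor maps from Lemma 4, and let $S$ be the base set from Proposition 1. Take a thickening $\mathcal D$ with $n_0+k+1$ copies of each record, and choose $q$ such that $\bar A_q$ fits $\mathcal D$. Let $e,f$ be the records that $F_q$ confuses.

By Lemma 2(ii), we can delete one copy of $e$ and then one copy of $f$ without changing the model. What remains is still a thickening. By Lemma 4, the model predicts the same label on the two deleted copies. Their labels differ, so it does not fit $\mathcal D$, a contradiction. ∎

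A *stable selector of size $m$* is a map $\kappa$ on realizable sets with $\kappa(S)\subseteq S$ and $|\kappa(S)|\le m$, such that $\kappa(S')=\kappa(S)$ whenever $\kappa(S)\subseteq S'\subseteq S$.

**Corollary 2.** Fix $k$ and $Q$. For threshold parities of order $k$ and sufficiently large $R$, the following hold.

(a) Every randomized learner that always fits its training data has a dataset in which $k$ individuals have infinite leakage.

(b) Let $\kappa_1,\dots,\kappa_Q$ be stable selectors of size $m$, and let $\Phi$ be a decoder. If every realizable $S$ is fitted by $\Phi(q,\kappa_q(S))$ for some $q$, then $m\ge k$.

*Proof.* For (a), order the finitely many models. Apply Theorem 3 to the deterministic learner that outputs the first model in the support of $A(\mathcal D)$. If removing an individual changes this model, then it changes the support, and the leakage is infinite.

For (b), let $A_q$ output $\Phi(q,\kappa_q(S))$, where $S$ is the set of distinct records in the dataset. An individual can change this model only by owning all occurrences of a selected record. If $m<k$, every $A_q$ is therefore discreet, contrary to Theorem 3. ∎

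In (b), the side information $q$ may depend on the data arbitrarily and may even choose the selector. This includes semi-stable schemes [16] with a bounded number of side bits. Without stability, one record and $\mathcal O(\log k)$ bits suffice, because the least consistent threshold is zero or a value of some record. Hence **stability raises the number of retained records from one to order $2^d/d$, for any fixed amount of side information**. Both parts also apply to learners that take sequences, by presenting the records in sorted order.

## 7 Conclusions and Future Work

The statistical complexity of a model class does not polynomially bound the number of individuals whom learning must expose. For threshold parities this number is exponential in the VC dimension, and we determined it up to a factor of two. Larger datasets, weaker accuracy requirements and noise all leave the lower bound intact.

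Two questions are not settled here. Our individuals may own up to $k^2$ records, and we do not know whether the exponential bound persists when each owns exactly one. In addition, leakage that cannot be confined might still be spread thinly. Our results therefore neither prove nor refute the existence of improper learners for the realizable case with optimal error and conditional mutual information $\mathcal O(d)$.

## References

[1] R. Shokri, M. Stronati, C. Song and V. Shmatikov, "Membership inference attacks against machine learning models," IEEE Symposium on Security and Privacy, 2017.

[2] F. Farokhi and M. A. Kaafar, "Modelling and quantifying membership information leakage in machine learning," arXiv:2001.10648.

[3] N. Alon, R. Livni, M. Malliaris and S. Moran, "Private PAC learning implies finite Littlestone dimension," STOC, 2019.

[4] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information" and "Open problem: Information complexity of VC learning," COLT, 2020.

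[5] M. Haghifam, G. K. Dziugaite, S. Moran and D. M. Roy, "Towards a unified information-theoretic framework for generalization," NeurIPS, 2021.

[6] S. Hanneke and J. Wang, "The optimal information complexity of VC learning," arXiv:2610.10600.

[7] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni and D. M. Roy, "On traceability in $\ell_p$ stochastic convex optimization," arXiv:2502.17384.

[8] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," COLT, 2020.

[9] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth, "Near-quadratic sample compression for all VC classes," arXiv:2611.25011.

[10] "Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression," arXiv:2612.21318.

[11] "Refuting the RTD, NCTD, and stable sample compression conjectures," arXiv:2612.23478.

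[12] Wu, 2026, Theorem 1, as cited in [13].

[13] "Proper sample compression requires exponential size," arXiv:2612.44200.

[14] R. Livni and S. Moran, "A limitation of the PAC-Bayes framework," NeurIPS, 2020.

[15] A. Knop, S. Lovett, S. McGuire and W. Yuan, "Log-rank and lifting for AND-functions," STOC, 2021.

[16] D. T. Cohen and A. Kontorovich, "Learning with metric losses," COLT, 2022.
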